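# Commutator Stability Bounds for Periodic Switching by Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mallik and Chopra showed that a periodically switched linear system is exponentially stable, uniformly over a set of duty fractions, when the contraction of its averaged model exceeds an explicit commutator term. Their proof, like the classical proofs of splitting bounds, represents the error for two modes as a double integral and then adds modes one at a time. We give a shorter proof that treats all modes at once. The exponential series of the averaged propagator becomes that of the switched propagator when each monomial is sorted, and each exchange of neighboring factors costs one commutator. Counting the exchanges bounds the error with no differential equation, integral, product formula, or induction on the number of modes. The theorem follows in full, with its prefactor lowered to the optimal constant 1/2.

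## I. Introduction

Consider the switched linear system
$$
\dot x(t)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^n .
$$
In each period of length $\tau$, the signal $\sigma$ runs through the modes $1,\dots,m$ and spends time $\alpha_i\tau$ in mode $i$. The duty vector $\alpha$ lies in
$$
\Delta^{m-1}:=\Big\{\alpha\in\mathbb R^m_{\ge0}:\sum_i\alpha_i=1\Big\}.
$$
If the $A_i$ commute, one period of switching has the same effect as one period of the flow of $\sum_i\alpha_iA_i$. Otherwise there is a splitting error. The main theorem of Mallik and Chopra [1, Thm. 8] certifies stability when a commutator bound on this error is smaller than the contraction margin of the averaged flow. This note gives a simpler proof of that theorem.

Exponential splitting was applied to fast switching earlier by Porfiri, Roberson and Stilwell [2]. Commutator bounds for the splitting error are older still. In particular, the inequality in Lemma 2 below is classical: see Moler and Van Loan [3] for two factors and Suzuki [4] for any number. Its standard proof, for which [5] is a modern reference, derives a differential equation for the two-factor error and solves it by variation of constants. It then writes the forcing term as a second integral, estimates the double integral, and telescopes over the factors. Lemmas 5 and 6 of [1] follow the same route.

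Reordering a product at the price of commutators is also an established idea. Agrachev, Baryshnikov and Liberzon [6] and Kundu and Chatterjee [7] use it for discrete-time switched systems. The closest argument to ours is that of Anshelevich and Pritchett [8], who count neighboring exchanges in products of $e^{X/N}$ and $e^{Y/N}$. To reach a splitting bound that way, one needs a separate estimate for the commutator of two exponentials, together with the Lie product formula. With the constant stated in [8, Prop. 16], the resulting prefactor is $1$, whereas the theorem of [1] requires $1/2$ as $\tau\to0$. The view of a product of exponentials as a single exponential with reordered monomials goes back to Feynman [9].

The contribution here is to count exchanges inside the monomials of the exponential series, where an exchange produces a commutator exactly. We do not know an earlier source for this derivation, and we claim no novelty for the inequality itself. Specifically:

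- We prove the $m$-factor splitting bound in one step from the definition of the exponential. The argument is the textbook proof that $e^Xe^Y=e^{X+Y}$ for commuting matrices, with the cost of each commutation recorded.
- We deduce [1, Thm. 8] with all of its conclusions, under a weaker condition on the period. No cited result is used in the proof.
- We observe that the resulting certificate does not depend on the order of the modes.

## II. Averaged Lyapunov Contraction

For $P\succ0$, let $\|x\|_P:=\sqrt{x^\top Px}$, and use the same symbol for the induced matrix norm. Write $[X,Y]:=XY-YX$. The scaled and averaged generators are
$$
B_i(\alpha):=\alpha_iA_i,\qquad S(\alpha):=\sum_{i=1}^mB_i(\alpha),
$$
and the switched and averaged propagators are
$$
\Phi(\tau,\alpha):=e^{\tau B_m(\alpha)}\cdots e^{\tau B_1(\alpha)},\qquad
\Psi(\tau,\alpha):=e^{\tau S(\alpha)} .
$$
We keep the hypotheses of [1] throughout. The set $\mathcal A\subseteq\Delta^{m-1}$ is compact, the map $\alpha\mapsto P(\alpha)\succ0$ is continuous on $\mathcal A$, and for some $\eta>0$,
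$$
S(\alpha)^\top P(\alpha)+P(\alpha)S(\alpha)\preceq-2\eta P(\alpha),\qquad\alpha\in\mathcal A. \tag{1}
$$

**Lemma 1 (Contraction).** *For $\alpha\in\mathcal A$ and $\tau\ge0$, we have $\|\Psi(\tau,\alpha)\|_{P(\alpha)}\le e^{-\eta\tau}$.*

*Proof.* This is the usual Lyapunov argument. By (1), the function $e^{2\eta t}\,y^\top P(\alpha)y$ has nonpositive derivative along every solution of $\dot y=S(\alpha)y$. ∎

## III. $m$-Mode Lyapunov Contraction

### A. Splitting error by sorting

The mechanism is already visible for two modes. The quadratic terms of $e^{X_1+X_2}$ and $e^{X_2}e^{X_1}$ are, respectively,
$$
\tfrac12\big(X_2^2+X_2X_1+X_1X_2+X_1^2\big),\qquad
\tfrac12\big(X_2^2+X_2X_1+X_2X_1+X_1^2\big).
$$
Sorting the monomials of the first expression gives the second, and the one exchange needed adds $\tfrac12[X_2,X_1]$. The next proof does this in every degree.

**Lemma 2 ($m$-factor splitting bound).** *Let $X_1,\dots,X_m$ be $n\times n$ matrices. In any induced norm, put $M:=\sum_i\|X_i\|$ and $K:=\sum_{i<k}\|[X_k,X_i]\|$. Then*
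$$
\big\|e^{X_m}\cdots e^{X_1}-e^{X_1+\cdots+X_m}\big\|\le\tfrac12Ke^{M}.
$$

*Proof.* For a word $w\in\{1,\dots,m\}^p$, let $X_w:=X_{w_1}\cdots X_{w_p}$. Let $X_w^{\downarrow}$ be the product of the same factors with their indices in nonincreasing order. There are $p!/(p_1!\cdots p_m!)$ words in which each letter $i$ occurs $p_i$ times, and each of them sorts to $X_m^{p_m}\cdots X_1^{p_1}$. Multiplying out the absolutely convergent exponential series therefore gives
$$
e^{X_m}\cdots e^{X_1}-e^{X_1+\cdots+X_m}
=\sum_{p\ge2}\frac1{p!}\sum_{w\in\{1,\dots,m\}^p}\big(X_w^{\downarrow}-X_w\big). \tag{2}
$$

Sort $X_w$ by repeatedly exchanging two neighbors that are out of order. An exchange affects the relative order of no other pair. So the factors initially at positions $a<b$ are exchanged once if $w_a<w_b$, and never otherwise. Their exchange adds $L\,[X_{w_b},X_{w_a}]\,R$ to the product, where $L$ and $R$ together consist of the other $p-2$ factors. Hence
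$$
\|X_w^{\downarrow}-X_w\|\le\sum_{\substack{a<b\\ w_a<w_b}}\big\|[X_{w_b},X_{w_a}]\big\|\prod_{c\ne a,b}\|X_{w_c}\| .
$$

Fix the positions $a<b$ and sum over $w$. The two letters $w_a<w_b$ contribute a factor $K$, and every other letter contributes a factor $M$. The norm of (2) is thus at most
$$
\sum_{p\ge2}\frac1{p!}\binom p2KM^{p-2}=\tfrac12Ke^M. \qquad ∎
$$

### B. Contraction over one period

As in [1], define
$$
M_i(\alpha):=\|B_i(\alpha)\|_{P(\alpha)},\qquad
K_{ik}(\alpha):=\|[B_k(\alpha),B_i(\alpha)]\|_{P(\alpha)},
$$
$$
M_{tot}(\alpha):=\sum_{i=1}^mM_i(\alpha),\qquad
g(z):=\int_0^1(1-s)e^{2zs}\,ds .
$$
The certificate of [1] is
$$
\kappa(\tau,\alpha):=e^{-\eta\tau}+\tau^2e^{\tau M_{tot}(\alpha)}\sum_{k=2}^mg\big(\tau M_k(\alpha)\big)\sum_{i=1}^{k-1}K_{ik}(\alpha).
$$
Replacing $g$ by $1/2$ gives
$$
\kappa_0(\tau,\alpha):=e^{-\eta\tau}+\tfrac12\tau^2e^{\tau M_{tot}(\alpha)}\sum_{i<k}K_{ik}(\alpha).
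$$
Let $\kappa^*(\tau)$ and $\kappa_0^*(\tau)$ be the suprema of these quantities over $\alpha\in\mathcal A$. Since $g(z)\ge g(0)=1/2$ for $z\ge0$, we have $\kappa_0^*(\tau)\le\kappa^*(\tau)$.

**Theorem 3 ($m$-mode Lyapunov contraction).** *Let $\tau>0$ and suppose that $\kappa^*(\tau)<1$. Then the $\tau$-periodic switched system is exponentially stable, uniformly in $\alpha\in\mathcal A$. The constant*
$$
\Gamma^*:=\sup_{\alpha\in\mathcal A}\ \max_i\|A_i\|_{P(\alpha)}
$$
*is finite, and for all $\alpha\in\mathcal A$, integers $\ell\ge0$ and $s\in[0,\tau)$,*
$$
\|x(\ell\tau)\|_{P(\alpha)}\le\kappa^*(\tau)^\ell\,\|x(0)\|_{P(\alpha)}, \tag{3}
$$
$$
\|x(\ell\tau+s)\|_{P(\alpha)}\le e^{s\Gamma^*}\kappa^*(\tau)^\ell\,\|x(0)\|_{P(\alpha)}. \tag{4}
$$
*The same statement holds with $\kappa_0^*$ in place of $\kappa^*$ throughout.*

*Proof.* Let $q\in(0,1)$ denote $\kappa^*(\tau)$ or $\kappa_0^*(\tau)$, as the case may be. Lemma 1, and Lemma 2 with $X_i=\tau B_i(\alpha)$, give
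$$
\|\Phi\|_{P(\alpha)}\le\|\Psi\|_{P(\alpha)}+\|\Phi-\Psi\|_{P(\alpha)}\le\kappa_0(\tau,\alpha)\le q .
$$
Since $x(\ell\tau)=\Phi^\ell x(0)$, this proves (3).

By continuity and compactness, there are $c_1,c_2>0$ such that $c_1\|x\|_2\le\|x\|_{P(\alpha)}\le c_2\|x\|_2$ for all $x$ and all $\alpha\in\mathcal A$. Thus $\Gamma^*\le(c_2/c_1)\max_i\|A_i\|_2<\infty$. The propagator from time $\ell\tau$ to time $\ell\tau+s$ is a product of factors $e^{rA_i}$ whose durations $r\ge0$ sum to $s$. Each has norm at most $e^{r\Gamma^*}$, which proves (4).

Finally, $t=\ell\tau+s$ satisfies $\ell>t/\tau-1$, so
$$
\|x(t)\|_2\le\frac{c_2\,e^{\tau\Gamma^*}}{c_1\,q}\;q^{t/\tau}\,\|x(0)\|_2 ,
$$
with constants independent of $\alpha$. ∎

**Remark 4 (Small periods).** Fix $\tau_0>0$. By compactness, there is a constant $C$ with $\kappa_0^*(\tau)\le e^{-\eta\tau}+C\tau^2$ for $0<\tau\le\tau_0$. Every sufficiently small period is therefore certified. Taking $m=2$ and a constant metric recovers the two-mode result [1, Thm. 3]. The constant $1/2$ in Lemma 2 cannot be lowered, because for two modes $\Phi-\Psi=\tfrac12\tau^2[B_2,B_1]+O(\tau^3)$.

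**Remark 5 (Order of the modes).** Suppose a period consists of finitely many visits to modes $i_1,\dots,i_N$, in any order and with repetitions allowed. Let the durations be $d_1,\dots,d_N$, with total time $\alpha_i\tau$ in mode $i$. The matrices $X_j=d_jA_{i_j}$ satisfy
$$
\sum_j\|X_j\|_{P(\alpha)}=\tau M_{tot}(\alpha),\qquad
\sum_{j<h}\|[X_h,X_j]\|_{P(\alpha)}=\tau^2\sum_{i<k}K_{ik}(\alpha).
$$
Lemmas 1 and 2 again bound the norm of the one-period propagator by $\kappa_0(\tau,\alpha)$. Hence, for each fixed $\alpha$, Theorem 3 holds for all such schedules, even if the schedule changes from one period to the next.

## IV. Numerical Example

The condition $\kappa_0^*<1$ is strictly weaker than $\kappa^*<1$. To see this, take the leading $2\times2$ blocks of the first two modes in the example of [1],
$$
A_1=\begin{bmatrix}-1&4\\0&-1\end{bmatrix},\qquad
A_2=\begin{bmatrix}-1&0\\-4&-1\end{bmatrix},
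$$
with $\mathcal A=\{(\tfrac12,\tfrac12)\}$ and $P=I$. Then $S+S^\top=-2I$, so (1) holds with $\eta=1$. Also $M_1=M_2=(2+\sqrt5)/2$ and $K_{12}=4$. With $u:=(2+\sqrt5)\tau$,
$$
\kappa^*(\tau)=e^{-\tau}+4\tau^2e^{u}\,\frac{e^u-1-u}{u^2},\qquad
\kappa_0^*(\tau)=e^{-\tau}+2\tau^2e^{u}.
$$

| $\tau$ | $\kappa^*(\tau)$ | $\kappa_0^*(\tau)$ |
|---|---|---|
| 0.17 | 0.997 | 0.962 |
| 0.19 | 1.042 | 0.988 |

The period $0.19$ is certified by $\kappa_0^*$ but not by $\kappa^*$. Both conditions remain conservative. The matrix $e^{\tau}\Phi$ has determinant $1$ and trace $2-4\tau^2$, so $\Phi$ has spectral radius $e^{-\tau}<1$ for all $0<\tau\le1$.

## V. Conclusion and Future Work

The switched and averaged propagators are sums of the same monomials with their factors in different orders. Counting the exchanges between the two orders proves the stability theorem of Mallik and Chopra for all $m$ at once, with a smaller prefactor that is independent of the mode order. The count takes the norm of each exchange separately. Grouping exchanges before taking norms could preserve cancellations and reduce the remaining conservatism.
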